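# Permanent Silence and Undecidable Convergence in a Superposition-Based Max-Consensus Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the broadcast max-consensus protocol of Molinari, Stańczak and Raisch, an agent that receives an average above its own state adopts this average and stays silent for one step. This paper asks whether such silence can last forever, and whether its effect can be predicted. The channel is ideal and arithmetic is exact. A connected network of twelve agents is shown to miss max-consensus from an open set of initial states, contrary to the published convergence claim. The main result is that, on one fixed connected undirected graph, convergence from a given rational initial state is undecidable, and in fact $\Pi^0_2$-complete. An example with six agents shows that the switching variant of the protocol, as originally stated, need not terminate.

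## 1 Introduction

Max-consensus requires the agents of a network to agree on the largest of their initial values. Over interference-free links of a connected network, it is reached in finitely many steps [1]. Randomized broadcast schemes are studied in [2].

Molinari, Stańczak and Raisch [3] propose a deterministic protocol that makes use of interference. Each agent receives only the average of its broadcasting neighbors. If this average exceeds its state, the agent adopts it and is not authorized to broadcast at the next step. Proposition 5 of [3] asserts asymptotic convergence on every connected graph, and the analysis of a finite-time switching protocol rests on this assertion. The same Lyapunov argument is used for fading channels in [4].

An agent that improves at every step, however, is never heard again. This raises a question that appears not to have been considered. Can the protocol disconnect its own network, and can one tell in advance whether it will reach agreement? For the ideal channel of [3], with exact arithmetic, we prove the following.

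* Two permanently silent agents can split a connected network of twelve agents, for an open set of initial states (Proposition 3).
* On one fixed connected graph, the set of rational initial states that lead to max-consensus is $\Pi^0_2$-complete (Proposition 10). The convergence claim therefore cannot be replaced by any decidable necessary and sufficient condition. Moreover, no total computable function of the initial state bounds the time that convergent runs need to halve their largest error (Corollary 1).

The closest result known to us is that of Chazelle [5], who shows that averaging systems with state-dependent communication graphs can be Turing-complete. There, the communication rule can be designed for the simulation. Undecidability is also known for piecewise affine and saturated linear systems with freely chosen coefficients [6, 7, 8]. Here the rule is prescribed, all links are undirected and equally weighted, and every state is monotone in time. Only the graph and the initial state can be chosen. Disagreement caused by silent agents has been observed, under different rules, in opinion dynamics [9].

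Section 2 recalls the protocol, and Section 3 presents the counterexample. Undecidability is proven in Section 4. Section 5 treats the switching protocol, and Section 6 concludes.

### 1.1 Notation

Graphs $(\mathcal N,\mathcal A)$ are finite, simple and undirected, with $n=|\mathcal N|$. The set of neighbors of $i$ is $N_i$. An agent with exactly one neighbor is *pendant*. Absolute values of vectors are taken entrywise.

A set is in $\Pi^0_2$ if membership can be written as $\forall m\,\exists k$ followed by a decidable condition. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ set reduces to it by a computable map. Neither such a set nor its complement is recursively enumerable. We write $\psi_0,\psi_1,\dots$ for a standard enumeration of the partial recursive functions.

## 2 Problem Description

Agent $i$ has an information state $x_i(k)\ge0$ and an authorization variable $y_i(k)\in\{0,1\}$, with $y_i(1)=1$. It is *authorized* at step $k$ if $y_i(k)=1$, and *silent* otherwise. Let $u_i(k)$ be the mean of $x_j(k)$ over the authorized neighbors $j$ of $i$, with $u_i(k)=0$ if there are none. The protocol of [3, Section 3] is

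$$
x_i(k+1)=\max\big(x_i(k),u_i(k)\big),\qquad y_i(k+1)=1\iff x_i(k)\ge u_i(k). \tag{1}
$$

All states are nondecreasing and bounded by $x^*=\max_i x_i(1)$. The system *converges to max-consensus* if they all tend to $x^*$.

It is convenient to work with the *deficits* $e_i=x^*-x_i$. Agent $i$ *hears* $h_i(k)$, the mean deficit of its authorized neighbors, with $h_i(k)=\infty$ if there are none. It *moves* at step $k$ if $h_i(k)<e_i(k)$. Then (1) states that

$$e_i(k+1)=\min\big(e_i(k),h_i(k)\big),$$

and that $i$ is silent at step $k+1$ exactly when it moves at step $k$. This description remains valid if deficits are measured from any other reference value.

**Definition 1.** An agent is *muted* if it is silent at all sufficiently late steps.

On a connected graph, muting is the only possible obstruction to convergence.

**Proposition 1.** In each connected component of the subgraph induced by the agents that are not muted, all information states have the same limit. In particular, a connected network without muted agents converges to max-consensus.

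*Proof.* Let $L$ be the smallest limit in a component. If the limits are not all equal, the component contains neighbors $i,j$ with limits $L$ and $L'>L$. At late steps, all authorized neighbors of $i$ lie in the component. Agent $j$ is authorized at infinitely many steps, and along these $u_i(k)\ge L+(L'-L)/n-o(1)$. Hence $x_i$ eventually exceeds $L$, a contradiction. ∎

## 3 Failure of Asymptotic Max-Consensus

We first describe a small network that offers its observers an improvement at every step.

**Definition 2.** An *oscillator* consists of agents $s,p,q,r_1,r_2$ with arcs $(s,q)$, $(p,q)$, and $(p,r_m)$, $(q,r_m)$ for $m=1,2$. Its *ports* are $p,r_1,r_2$. Its state is *admissible* if all five agents are authorized and their deficits $(0,\alpha,\beta,\rho_1,\rho_2)$, measured from $x_s$, satisfy

$$\beta>0,\qquad \tfrac43<\tfrac\alpha\beta<\tfrac32,\qquad \rho_1,\rho_2>\tfrac{3\alpha-\beta}{2}.$$

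**Proposition 2.** Let an isolated oscillator start in an admissible state. Then all its deficits tend to zero. At every step some port is authorized, and the mean deficit $\mu(k)$ of the authorized ports is strictly decreasing.

*Proof.* Agent $s$ never moves. Put $\rho=(\alpha+\beta)/2$, so that $\rho_m>\alpha>\rho>\beta$.

1. At the first step, $p$ hears $(\beta+\rho_1+\rho_2)/3>\alpha$, and $q$ hears $(\alpha+\rho_1+\rho_2)/4>\alpha-\beta/4>\beta$. Only $r_1,r_2$ move, both to $\rho$.
2. At the second step, $r_1,r_2$ are silent and hear $\rho$ again. Agent $p$ moves to $\beta$, and $q$ moves to $\alpha/2$.
3. At the third step, $p,q$ are silent. They hear $\rho>\beta$ and $2\rho/3>\alpha/2$, respectively. Nobody moves.

All agents are now authorized, with deficits $(0,\beta,\alpha/2,\rho,\rho)$. This state is admissible, since $2\beta/\alpha\in(\frac43,\frac32)$ and since $2\rho>3\beta-\alpha/2$ is equivalent to $\alpha/\beta>\frac43$. The pair $(\alpha,\beta)$ is halved every six steps. Finally, the values of $\mu$ at the first four steps are

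$$\tfrac{\alpha+\rho_1+\rho_2}{3}>\alpha>\rho>\tfrac{\beta+2\rho}{3},$$

and the claim follows by induction. ∎

**Example 3.1.** The deficits $(0,14,10,17,17)$ are admissible and are halved after six steps. The values of $\mu$ are $16,14,12,\frac{34}3,10,\frac{17}2,8,\dots$ In particular, $\mu(k+1)\le\frac{17}{18}\mu(k)$.

**Proposition 3.** There is a connected graph with twelve agents on which (1) fails to converge to max-consensus for a nonempty open set of initial states.

*Proof.* Take two oscillators. Add an agent $\ell$ adjacent to the ports of the first, an agent $\ell'$ adjacent to the ports of the second, and the arc $(\ell,\ell')$. For $m\ge30$, start the first half from

$$(x_s,x_p,x_q,x_{r_1},x_{r_2},x_\ell)=(m,\ m-14,\ m-10,\ m-17,\ m-17,\ 0).$$

Start the second half likewise, with some $m'\ge30$ different from $m$.

Consider the first half, with deficits measured from $m$. At step 1, agent $p$ hears $(44+m)/4>14$, agent $q$ hears $12>10$, and $r_1,r_2$ hear $(24+m)/3>17$. The oscillator does not move. Agent $\ell$ moves to $(48+m)/4$, which exceeds $16$. The same holds in the second half.

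At step 2, therefore, $\ell$ and $\ell'$ are silent. As long as both are silent, the oscillators evolve as if isolated, and each of $\ell,\ell'$ hears only its own sequence $\mu$. This sequence starts at $16$ and strictly decreases, so both agents move again. By induction they are silent forever. The two halves converge to $m$ and $m'$.

The argument uses only admissibility and finitely many strict inequalities at the first two steps. It therefore applies to all nearby initial states. ∎

This contradicts Proposition 5 of [3]. It also contradicts Corollary 2 of [3], because agent $s$ of the lower half is not maximal and is never silent. The Lyapunov function of [3] does decrease strictly. However, the update map is discontinuous, and strict decrease does not force the limit to be zero.

## 4 Undecidability of Convergence

We construct a network in which one agent is muted exactly when a simulated program completes only finitely many computations. In Sections 4.2–4.4 we take $x^*=1$ and allow an initial state in which some agents are silent. Section 4.5 restores the initialization $y_i(1)=1$.

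### 4.1 A Universal Recurrence

A counter machine has finitely many states and finitely many nonnegative integer counters. Each state tests one counter and has two outgoing transitions, one for a zero and one for a positive value. A transition $\theta$ leads to a state and adds $\iota_{\theta j}\in\{-1,0,1\}$ to counter $j$.

We use two classical facts. Counter machines compute all partial recursive functions [10], and the set $\{\nu:\psi_\nu\text{ is total}\}$ is $\Pi^0_2$-complete [11]. The following encoding is of a standard kind, compare [6, 7].

**Proposition 4.** There are $d\times d$ matrices $A,B$, with $2A$ and $B$ integral, and a computable map $\nu\mapsto X(0)\in\mathbb Z^d$, such that the solution of

$$X(m+1)=AX(m)+B|X(m)|$$

has the following properties.

a) All entries are odd integers, and $|X_j(m)|\le9|X_j(m+1)|$.

b) $X_1(m)>0$ for infinitely many $m$ if and only if $\psi_\nu$ is total.

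c) If $\psi_\nu(0)$ is undefined, then $X_1(m)<0$ for all $m$.

*Proof.* Fix a machine that, on input $\nu$, computes $\psi_\nu(0),\psi_\nu(1),\dots$ in turn. Let it visit a state $q^*$ once after each completed computation, and at no other time.

Introduce a variable $Z_q$ for each state, $Z_\theta$ for each transition, and $Z_j$ for each counter. Initially, $Z_q=1$ for the starting state, and all other $Z_q$ and all $Z_\theta$ equal $-1$. A counter value $c$ is stored as $Z_j=2c-1$. Update by

$$
\begin{aligned}
Z_\theta(m+1)&=\operatorname{sgn}Z_{q(\theta)}(m)\pm\operatorname{sgn}Z_{j(\theta)}(m)-1,\\
Z_q(m+1)&=-1+\textstyle\sum_{\theta\text{ into }q}\big(1+\operatorname{sgn}Z_\theta(m)\big),\\
Z_j(m+1)&=Z_j(m)+\textstyle\sum_\theta\iota_{\theta j}\big(1+\operatorname{sgn}Z_\theta(m)\big).
\end{aligned}
$$

Here $\theta$ leaves the state $q(\theta)$, which tests the counter $j(\theta)$. The sign is $+$ for the positive branch and $-$ for the zero branch.

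By induction, among the state and transition variables, only that of the current state is positive at even times, and only that of the enabled transition is positive at odd times. Thus two updates simulate one machine step. All variables remain odd and change by at most $4$ per update.

For every variable $Z$, let $X$ contain the two entries $X'=2Z+1$ and $X''=2Z-1$. Take $X_1=2Z_{q^*}+1$. The identities

$$2Z=\tfrac12(X'+X''),\qquad 1=\tfrac12(X'-X''),\qquad 2\operatorname{sgn}Z=|X'|-|X''|$$

give a recurrence of the required form. Its entries are odd and change by at most $8$, which implies a). Properties b) and c) follow from the choice of the machine. ∎

Fix an even $M\ge6$ such that

$$R:=19\cdot2^M-1\ \ge\ \textstyle\sum_l\big(20|A_{jl}|+800|B_{jl}|\big)\quad\text{for all }j.$$

For $t\ge0$, put $\delta(t)=\varepsilon2^{-t}X(\lfloor t/M\rfloor)$. The rational number $\varepsilon>0$ is computed from $\nu$ so that $|\delta_j(t)|\le0.01$ for all $j$ and all $t\le M+2$. Then

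$$
\delta(t+M)=2^{-M}\big(A\delta(t)+B|\delta(t)|\big),\qquad 0<|\delta_j(t)|\le18|\delta_j(t+1)|. \tag{2}
$$

### 4.2 Clocked Agents

Silence can be used to make undirected arcs transmit in one direction, much as in three-phase clocked logic.

An *anchor* is a pendant agent with deficit $0$. It is always authorized. A *clocked agent* has a phase $\varphi\in\{0,1,2\}$ and a set of pendant neighbors called its *ballast*. It is given as many ballast agents as it has other neighbors, including those added in Section 4.4. It is *ready* if it is authorized and all its ballast agents are silent and share its deficit.

**Proposition 5.** Let a clocked agent $i$ be ready at step $k$, with $0<h_i(k)\le e_i(k)/2$. Then it moves at step $k$, does not move at steps $k+1$ and $k+2$, and is ready at step $k+3$.

*Proof.* Let $D=e_i(k)$. The ballast hears $D$ at step $k$ and nothing at step $k+1$. It is therefore authorized, with deficit $D$, at steps $k+1$ and $k+2$. All deficits are nonnegative, so $i$ hears at least $D/2$ at these steps and does not move. At step $k+2$, the ballast hears $i$ and moves to its new deficit. ∎

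A clocked agent *keeps its schedule* if it passes through this cycle from each step $k\equiv\varphi\pmod3$. These are its *reading steps*. Its *signal* $\xi_i$ is defined by

$$e_i(3t+\varphi+1)=8^{-t}\xi_i(t).$$

At a reading step, the clocked neighbors of phase $\varphi-1$ (mod $3$) are silent, provided that they keep their schedules. The other clocked neighbors are called *inputs*.

We never join two agents of phase 1, or two agents of phase 2. Agents of phases 0 and 1 receive seven anchors per input, and agents of phase 2 receive none. If only inputs and anchors are heard, then

$$
\xi_i(t)=\begin{cases}\text{the mean of }\xi_j(t)\text{ over the inputs }j,&\varphi=2,\\ \text{the mean of }\xi_j(t-1)\text{ over the inputs }j,&\varphi=0,1.\end{cases} \tag{3}
$$

As long as these means lie in $[0.99,1.01]$, the inequality in Proposition 5 holds at every reading step.

A *wire of delay $2m$* from $i$ to $j$, both of phase 0, is a path of $3m-1$ new clocked agents between them, with phases $2,1,0,2,1,\dots,2,1$. By (3), it contributes the term $\xi_i(t-2m)$ to the mean that defines $\xi_j(t)$. It has no effect on $\xi_i$.

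### 4.3 Design of the Computing Network

A signed number will be stored as the difference of two signals whose common part is allowed to drift. Removing subtraction by such an offset is a known device; see [12] for its use in value iteration. Absolute values will be produced by the authorization rule.

For each coordinate $j\in\{1,\dots,d\}$, take clocked agents $a^\pm,a^0,b^\pm,b^0,f^\pm$ of phase 0, a clocked agent $c$ of phase 1, and two unclocked agents $g^\pm$. The index $j$ is omitted where possible. Add the following connections.

* The arcs $(a^\pm,a^0)$, $(b^\pm,b^0)$, $(g^+,b^+)$, $(g^-,b^-)$, $(g^\pm,c)$ and $(c,f^-)$.
* Nineteen wires of delay 2 for each of $a^+\to b^+$, $a^-\to b^-$, $a^+\to b^0$, $a^-\to b^0$ and $a^0\to f^+$, and one such wire $b^0\to f^+$.
* Nineteen clocked agents of phase 2, each adjacent to $a^0$ and $c$. Agent $c$ receives seven extra anchors, so that it has $140$ in total.
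* Exactly $R$ wires into each of $a_j^\pm$. For every $l$, there are $20|A_{jl}|$ wires of delay $M-2$ from $b_l^\pm$, and $800|B_{jl}|$ wires of delay $M-4$ from $f_l^\pm$. If the matrix entry is negative, the superscript of the origin is reversed. The remaining wires have delay 2 and come from $b_j^0$.

Denote signals by the names of their agents. Write $\bar a=(a^++a^-)/2$ and $\Delta a=a^+-a^-$, and similarly for $b$ and $f$. Let $F^\pm(t)$ be the sum of the $R$ wire terms entering $a^\pm$. The intended signals are defined for $2\le t\le M$ by

$$
\begin{gathered}
a^0(t)=b^0(t)=f^+(t)=1,\qquad a^\pm(t)=1\pm\tfrac{10}{19}\delta(t+2),\qquad b^\pm(t)=1\pm\tfrac12\delta(t),\\
c(t)=1-\tfrac1{40}|\delta(t-1)|,\qquad f^-(t)=1-\tfrac1{40}|\delta(t-2)|,
\end{gathered}
$$

and for $t>M$ by

$$
\begin{aligned}
a^\pm(t)&=\frac{F^\pm(t)+a^0(t-1)}{R+1},& a^0(t)&=\bar a(t-1),\\
b^\pm(t)&=\frac{19a^\pm(t-2)+b^0(t-1)}{20},& b^0(t)&=\frac{19\bar a(t-2)+\bar b(t-1)}{20},\\
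f^+(t)&=\frac{19a^0(t-2)+b^0(t-2)}{20},& f^-(t)&=c(t-1),\\
c(t)&=\frac{19a^0(t-1)+\min\big(b^+(t-1),b^-(t-1)\big)}{20}.
\end{aligned} \tag{4}
$$

All other clocked agents carry delayed copies of these signals. Every intended signal lies in $[0.99,1.01]$, because (4) involves only means and minima.

The network is started at step $k_0=3t_0+2$, where $t_0=2M$. Each clocked agent and its ballast are put in the state that they would have at $k_0$ had they kept their schedule with the intended signal. The agents $g^\pm$ start authorized, with deficit $2\cdot8^{-t_0}$.

**Proposition 6.** All clocked agents keep their schedules and carry the intended signals. Moreover, $\Delta b_j(t)=\delta_j(t)$.

*Proof.* We first show that, for all $t\ge2$, the intended signals satisfy

$$
\begin{gathered}
b^0(t)=\bar b(t),\qquad \Delta b(t)=\delta(t),\qquad \Delta a(t)=\tfrac{20}{19}\delta(t+2),\\
c(t)=\bar b(t)-\tfrac1{40}|\delta(t-1)|,\qquad \Delta f(t)=\tfrac1{40}|\delta(t-2)|.
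\end{gathered} \tag{5}
$$

This is immediate for $t\le M$. Let $t>M$, and assume (5) at earlier times. The first two identities follow from the second line of (4).

Note that $a^0(t')=\bar a(t'-1)$ for every $t'\ge3$. The minimum in (4) equals $\bar b(t-1)-|\delta(t-1)|/2$, which gives the identity for $c$. Likewise $f^+(t)=\bar b(t-1)$, which gives the identity for $\Delta f$. Finally, in vector form and by (2),

$$
\Delta a(t)=\frac{20A\,\Delta b(t+2-M)+800B\,\Delta f(t+4-M)}{19\cdot2^M}=\frac{20}{19}\,\delta(t+2).
$$

This proves (5). Together with the inequality in (2), it yields

$$\min\big(b^+(t),b^-(t)\big)<c(t)<\max\big(b^+(t),b^-(t)\big). \tag{6}$$

We now show, by induction on the step, that the network follows these signals. By Proposition 5 and (3), only the influence of $g^\pm$ has to be checked. Let $g$ be one of these agents and $b$ its neighbor of phase 0. Suppose that the deficit of $g$ at step $3t+2$ exceeds $1.01\cdot8^{-t}$, as it does for $t=t_0$.

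* At step $3t+2$, agent $c$ is silent. Hence $g$ moves to $8^{-t}b(t)$.
* At step $3t+3$, which is a reading step of $b$, agent $g$ is therefore silent. It hears $8^{-t}(b(t)+c(t))/2$, and moves exactly when $c(t)<b(t)$.
* At step $3t+4$, which is a reading step of $c$, agent $g$ is thus authorized exactly when $b(t)\le c(t)$. In that case its deficit is still $8^{-t}b(t)$.

So $b^\pm$ never hears $g^\pm$ at a reading step. By (6), agent $c$ hears exactly one of $g^\pm$, namely the one with the smaller value of $b(t)$. This is the last line of (4). After the three steps, the deficit of $g$ is at least $0.99\cdot8^{-t}>1.01\cdot8^{-t-1}$, and the induction continues. ∎

### 4.4 Design of the Output Stage

The sign of $\delta_1$ will decide whether an agent $v$ may broadcast. After a long silence, the deficit of $v$ can be much larger than those in the computing network, so the latter has to be shielded from it. Put

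$$C=8^5,\qquad \Lambda=100C,\qquad z=1+300\cdot8^{11},\qquad \sigma(k)=8^{-\lfloor k/3\rfloor}/\Lambda .$$

For each phase $\varphi$, add two clocked agents of that phase, a *terminal* $T_\varphi$ and a *guard* $G_\varphi$. Each is the last agent of its own path of new clocked agents with phases $2,1,0,2,\dots$ The path ending in $T_0$ has three agents and is attached to $b_1^-$. The path ending in $T_2$ has four agents and is attached to $b_1^+$. The other four paths have at most three agents and are attached to $b_1^0$. Proposition 6 remains valid as long as terminals and guards keep their schedules.

Give each terminal extra anchors, so that its total number of inputs and anchors is multiplied by $\Lambda$. Let $\tau(k)$ be the mean deficit of the input and the anchors of $T_{k\bmod3}$ at step $k$. Then $0.99\le\tau(k)/\sigma(k)\le1.01$, and

$$\tau(3t)=\sigma(3t)\,b_1^-(t-2),\qquad \tau(3t+2)=\sigma(3t)\,b_1^+(t-2).$$

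Consequently,

$$
\tau(k)<\tau(k-2)\ \text{ fails exactly when }\ k=3t+2\ \text{ and }\ \delta_1(t-2)>0. \tag{7}
$$

Finally, add five unclocked agents. The *probe* $P_\varphi$ is adjacent to $T_\varphi$, to $G_{\varphi+1}$ (indices mod 3), and to $v$. Besides the three probes, $v$ has a pendant neighbor $w$ and is given $z$ anchors.

At step $k_0$, terminals start on schedule with the values $\tau$, and guards start on schedule with signal $1/2$. The probes $P_0,P_1,P_2$ have deficits $\tau(k_0-5),\tau(k_0-4),\tau(k_0-3)$, and only $P_2$ is silent among them. Agent $w$ is authorized with deficit $1$. Agent $v$ is silent with

$$e_v(k_0)=\frac{2+\tau(k_0-5)+\tau(k_0-4)}{z+4}. \tag{8}$$

It hears $(1+\tau(k_0-5)+\tau(k_0-4))/(z+3)$, so it moves at step $k_0$.

Let $E(k)$ be the largest deficit of a probe at step $k$. Let $\tilde\tau(k)$ be the value that $T_{k\bmod3}$ actually hears at step $k$, with $\tilde\tau=\tau$ before $k_0$.

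**Proposition 7.** For all $k\ge k_0$, the following statements hold.

a) If $v$ is authorized at step $k$, then $e_v(k+2)\le\frac3{z-1}E(k-1)$.

b) $E(k)\le C\sigma(k)$.

c) All clocked agents keep their schedules. Moreover, $0.98\le\tilde\tau(k)/\sigma(k)\le1.02$, and $\tilde\tau(k)=\tau(k)$ if $P_{k\bmod3}$ is silent at step $k$.

d) Only the probe $P_{(k-2)\bmod3}$ can move at step $k$. It hears $\tilde\tau(k-2)$ if $v$ is silent, and $(\tilde\tau(k-2)+e_v(k))/2$ otherwise.

*Proof.* a) Here $k>k_0$. Since $w$ can only copy $v$, we always have $e_v\le e_w$. If $w$ is silent at step $k$ or $k+1$, then $v$ hears at most $3E(k)/z$ at that step, which suffices. Otherwise, $w$ moves neither at $k-1$ nor at $k$. As it hears $v$ at step $k$, this forces $e_w(k-1)=e_w(k)=e_v(k)$. Since $v$ does not move at $k-1$,

$$e_v(k)\le h_v(k-1)\le\frac{3E(k-1)+e_v(k)}{z},$$

and a) follows.

Next, we show that c) and d) hold through any step up to which b) holds. A terminal has at least $\Lambda$ inputs and anchors, so its probe changes what it hears by at most $C\sigma(k)/\Lambda=\sigma(k)/100$. A guard has one or eight inputs and anchors, and its probe has deficit at most $8^{-\lfloor k/3\rfloor}/100$. Its signal therefore lies in $[0.49,0.9]$. Proposition 5 applies to both kinds of agents, which gives c).

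At steps $k\not\equiv\varphi+2$, the guard of $P_\varphi$ is authorized and has deficit at least $49C\sigma(k)$. The probe has three neighbors, so it hears more than $C\sigma(k)$ and does not move. At steps $k\equiv\varphi+2$, its guard is silent and its terminal is authorized. This gives d).

It remains to prove b) by induction. Up to step $k_0+7$, it follows from

$$E(k_0)\le1.01\,\sigma(k_0-5)=1.01\cdot8^4\sigma(k_0+7).$$

Consider a step $k+7$ with $k>k_0$. If $v$ is silent at $k$, $k+1$ and $k+2$, then every probe hears at most $1.02\,\sigma(k-2)$ at one of these steps. Otherwise, a) gives $e_v(k+4)\le\frac{3C}{z-1}\sigma(k-1)\le\sigma(k-2)$. Every probe then hears at most $1.02\,\sigma(k-2)$ at one of the steps $k+4$, $k+5$, $k+6$. In both cases,

$$E(k+7)\le1.02\cdot8^3\sigma(k+7)\le C\sigma(k+7).\qquad∎$$

**Proposition 8.** If $X_1(m)>0$ for infinitely many $m$, then $e_v$ and $e_w$ tend to zero. Otherwise, $v$ is muted and $e_w$ has a positive limit. If $X_1(m)<0$ for all $m$, then $e_w(k)=1$ for all $k$.

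*Proof.* Let $\pi(k)$ be the deficit of $P_{k\bmod3}$ during steps $k+3,k+4,k+5$. Thus $\pi=\tau$ at $k_0-5$, $k_0-4$ and $k_0-3$. Put $S(k)=\pi(k)+\pi(k-1)$.

By Proposition 7 and induction, $\pi(k)\ge0.49\,\sigma(k)$. Hence $\pi(k-3)\ge3.92\,\sigma(k)>\tilde\tau(k)$. This has the following consequence.

> (∗) If, at step $k+2$, agent $v$ is silent or has deficit at most $\sigma(k)/100$, then $P_{k\bmod3}$ moves at that step, and therefore $\tilde\tau(k+3)=\tau(k+3)$.

At step $k+4$, the two probes with deficits $\pi(k)$ and $\pi(k-1)$ are authorized. The third probe is silent if it moved at step $k+3$.

*Effect of a long silence.* Suppose that $v$ is silent at the eight steps $k-3,\dots,k+4$. By (∗), $\pi=\tau$ at $k-2$, $k-1$ and $k$. Agent $w$ is authorized, with the same deficit $e_w$, at steps $k+3$ and $k+4$. At these steps $v$ hears

$$\frac{e_w+S(k-1)}{z+3}\qquad\text{and}\qquad\frac{e_w+S(k)}{z+3},$$

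and it moves to the first of these values. Hence

$$v\text{ moves at step }k+4\iff\tau(k)<\tau(k-2). \tag{9}$$

By the choice of the initial state, (9) also holds whenever $k+4>k_0$ and $v$ is silent at all steps from $k_0$ to $k+4$.

If $X_1$ is always negative, then (7) and (9) show that $v$ is always silent. Thus $w$ never moves. If $X_1$ is positive infinitely often, then (7) and (9) show that $v$ is not muted. In this case $e_v\to0$ by Proposition 7. Since $e_w(k+1)\le e_v(k)$ whenever $v$ is authorized, also $e_w\to0$.

*Return to silence.* Let $X_1$ be eventually negative, and suppose that $v$ is not muted. By (7) and (9), eight consecutive late steps of silence would be followed by permanent silence. So, for large $k$, agent $v$ is authorized at some step in $[k-17,k-10]$ and at some step in $[k-8,k-1]$. Proposition 7 gives

$$e_v(k)\le e_w(k)\le\tfrac3{z-1}E(k-18)\le\sigma(k)/100 .$$

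By (∗), at all late steps the probe that can move does so, and $\tilde\tau=\tau$. Thus, for large $k$, we have $\pi(k)=\tau(k)$ if $v$ is silent at step $k+2$, and $\pi(k)\le0.51\,\sigma(k)$ otherwise.

We always have $h_v(k+4)\ge S(k)/(z+4)$. For large $k$, we also have $h_v(k+4)\le1.02\,S(k)/z$, because $S(k)\ge0.98\,\sigma(k)$. After step $k_0$, the deficit of $v$ is the least value it has heard. Hence, for large $k$,

$$S(k)\le0.9\min_{k'<k}S(k')\ \Longrightarrow\ v\text{ moves at step }k+4. \tag{10}$$

Let $t$ be large, and measure deficits in units of $\sigma(3t)$.

1. We have $S(k')\ge3.92$ for $k'\le3t$, and $S(3t+1)\le2.02$. By (10), $v$ moves at step $3t+5$. It is therefore silent at all late steps divisible by 3, and so $\pi(3t+1)=\tau(3t+1)$.
2. It follows that $S(3t+1)$ and $S(3t+2)$ are at least $0.99+0.49=1.48$, while $S(3t+3)<1.14$. By (10), $v$ moves at step $3t+7$. It is therefore silent at all late steps congruent to 2. Hence $\pi(3t)=\tau(3t)$ and $S(3t+1)\ge1.98$.
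3. If $v$ is authorized at step $3t+4$, then $S(3t+2)\le1.52$, and $v$ moves at step $3t+6$ by (10). If it is silent at step $3t+4$, then $\pi(3t+2)=\tau(3t+2)<\pi(3t)$ by (7). In this case $w$ is authorized, with the same deficit, at steps $3t+5$ and $3t+6$. Therefore $h_v(3t+6)<h_v(3t+5)=e_v(3t+6)$, and again $v$ moves at step $3t+6$.

So $v$ moves at every late step, a contradiction. Thus $v$ is muted and $e_w$ is eventually constant. This constant is positive, because $e_w\ge e_v$ and every value heard by $v$ is positive. ∎

### 4.5 Initialization

Let $\mathcal G_0$ be the graph constructed so far, and let $(e^\circ,y^\circ)$ be its starting state. The graph does not depend on $\nu$, and the state is rational and computable from $\nu$.

Call an agent of $\mathcal G_0$ a *host* unless it is $v$, $w$ or an anchor. The ranges of the signals and Propositions 6 and 7 provide rational constants $\eta,K>0$, independent of $\nu$, with two properties. Every host has $e_i^\circ\in[\eta,\frac12]$, and its deficit $m$ steps after the start is at most $K2^{-m}$.

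**Proposition 9.** There is a connected graph $\mathcal G\supseteq\mathcal G_0$, independent of $\nu$, with the following property. From $\nu$ one can compute rational deficits in $[0,1]$ such that, if all agents are authorized at step 1, then $\mathcal G_0$ is in the state $(e^\circ,y^\circ)$ at step 2. From then on, $\mathcal G_0$ evolves as if isolated, and the deficits of all added agents tend to zero.

*Proof.* In $\mathcal G_0$, put $e_i(1)=e_i^\circ$ if $y_i^\circ=1$, and $e_i(1)=1$ otherwise. Let $N_i$ refer to $\mathcal G_0$, and fix an integer $J\ge2\max_i|N_i|/\eta$. For each host $i$, add a clique of $J$ *starters*, all adjacent to $i$, with initial deficit

$$e_i^\circ+\frac1J\sum_{j\in N_i}\big(e_i^\circ-e_j(1)\big)\ \in\ [\eta/2,\,3/4].$$

Then $h_i(1)=e_i^\circ$, so every host is in the required state at step 2. Agent $v$ moves to the value (8), because $w$ and $P_2$ both start with deficit $1$. Neither $w$ nor any anchor moves.

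It remains to keep the starters silent. Put $\omega=\eta/54$, so that every starter has initial deficit at least $27\omega$. Add $H$ oscillators with deficits $\omega\cdot(0,14,10,17,17)$, and join every starter to all their ports. At step 1, the agents $p$, $q$ and $r_m$ hear at least $14\omega$, $10\omega$ and $17\omega$, respectively. So no oscillator moves.

Let $h(k)$ be the value heard by a starter. For large $H$ we have $h(1)<27\omega$, so every starter moves at step 1.

As long as all starters are silent, $\mathcal G_0$ and the oscillators evolve as if isolated. A starter then hears at least $H$ ports, with mean $\omega\mu(k)$ as in Example 3.1, and possibly its host. The sequence $\mu$ is halved every six steps, whereas the deficit of the host is at most $K2^{-(k-2)}$. Hence $H$ can be fixed, independently of $\nu$ and $k$, so that

$$0.99\le\frac{h(k)}{\omega\mu(k)}\le1.01\qquad(k\ge2).$$

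Since $\frac{17}{18}\cdot\frac{1.01}{0.99}<1$, this gives $h(k+1)<h(k)$ for $k\ge2$.

We also have $h(2)<h(1)$. Indeed, the values heard at step 2 are those heard at step 1, except for the other starters of the clique and, if it is silent, the host. All these omitted values are at least $27\omega>h(2)$.

By induction, every starter moves at every step, and the claims follow. ∎

### 4.6 Main Result

**Proposition 10.** On the fixed connected graph $\mathcal G$, the set of initial states $\mathbf x(1)\in(\mathbb Q\cap[0,1])^n$ from which protocol (1) converges to max-consensus is $\Pi^0_2$-complete.

*Proof.* The trajectory from a rational initial state is computable. By monotonicity, it converges to max-consensus exactly when, for every $m\ge1$, there is a $k$ with $\max_ie_i(k)<1/m$. The set is therefore in $\Pi^0_2$.

Given $\nu$, compute the deficits of Proposition 9 and put $x_i(1)=1-e_i(1)$. The anchors ensure that $x^*=1$. All deficits other than $e_v$ and $e_w$ tend to zero. By Propositions 4 and 8, both $e_v$ and $e_w$ tend to zero if and only if $\psi_\nu$ is total. This is a computable reduction from a $\Pi^0_2$-complete set. ∎

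**Corollary 1.** For protocol (1) on $\mathcal G$, with rational initial states in $[0,1]^n$, the following statements hold.

a) Neither convergence nor failure to converge admits a sound and complete system of finite, algorithmically checkable certificates.

b) There is no total computable function $\bar k$ of the initial state such that every run converging to max-consensus satisfies $\max_ie_i(\bar k)\le\frac12\max_ie_i(1)$.

*Proof.* A system as in a) would make a $\Pi^0_2$-complete set, or its complement, recursively enumerable.

For b), take any program, and let $\psi_\nu$ ignore its argument and run that program. If the program halts, then $\psi_\nu$ is total and the network converges, so $e_w(\bar k)\le\frac12$. If it does not halt, then $e_w(k)=1$ for all $k$, by Propositions 4 and 8. Simulating $\bar k$ steps would thus decide the halting problem. ∎

## 5 The Switching Protocol

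The switching protocol of [3, Section 4] agrees with (1), except that at steps $k=2,4,8,\dots$ it sets

$$y_i(k+1)=\prod_{t=k/2}^{k}y_i(t). \tag{11}$$

Proposition 6 of [3] asserts that it reaches max-consensus in finitely many steps. Its proof uses the corollary refuted in Section 3. There is also a second difficulty: each product in (11) contains the previous one as a factor. An agent that has once been silent is therefore silent at all later steps $2^j+1$, even after it has become maximal.

**Proposition 11.** There are a connected graph with six agents and an initial state from which the switching protocol does not reach max-consensus in finitely many steps.

*Proof.* Take the arcs $(1,2),(2,3),(3,4),(3,5),(4,5),(4,6),(5,6)$ and the initial state $(54,18,0,0,0,0)$. Agents 4 and 5 always have equal states. Direct evaluation gives the following values.

| $k$ | $e_2$ | $e_3$ | $e_4=e_5$ | $e_6$ | silent agents |
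|---|---|---|---|---|---|
| 1 | 36 | 54 | 54 | 54 | none |
| 2 | 27 | 48 | 54 | 54 | 2, 3 |
| 3 | 0 | 48 | 54 | 54 | 2, 3 |
| 4 | 0 | 48 | 54 | 54 | none |
| 5 | 0 | 36 | 52 | 54 | 2, 3 |
| 6 | 0 | 36 | 52 | 52 | 6 |
| 7 | 0 | 104/3 | 44 | 52 | 3, 4, 5 |
| 8 | 0 | 0 | 44 | 52 | 3 |
| 9 | 0 | 0 | 44 | 44 | all except 1 |
| 10 | 0 | 0 | 44 | 44 | none |

From step 10 on, describe a state by $e_4$, $e_6$ and the set of silent agents. For $D>0$, rule (1) passes through the following five types:

$$
\underbrace{(D,D;\emptyset)}_{\rm I}\to\underbrace{(\tfrac{2D}3,D;\{4,5\})}_{\rm II}\to\underbrace{(\tfrac D2,D;\{4,5\})}_{\rm III}\to\underbrace{(\tfrac D2,D;\emptyset)}_{\rm IV}\to\underbrace{(\tfrac D2,\tfrac D2;\{6\})}_{\rm V}.
$$

Type V is followed by type III, with $D$ halved.

At each step $2^j+1$ with $j\ge4$, only agent 1 is authorized and nobody moves. The state that (1) would have produced at this step therefore appears one step later, with all agents authorized. This turns types III and IV into IV, and type V into I.

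By induction, type I arises only at steps $2^j+2$ and type II only at steps $2^j+3$, with $j\ge3$. None of these steps has the form $2^{j'}+1$, so no other case occurs. Hence $e_4$ is positive at every step. ∎

## 6 Conclusion

Over the ideal channel, the authorization rule of [3] can silence an agent forever. This is the only way in which protocol (1) can fail on a connected graph, and it happens for an open set of initial states with twelve agents. The same rule also provides clocks, one-way transmission and comparisons. As a result, convergence on one fixed graph is exactly as hard to decide as the totality of a program.

The graph $\mathcal G$ is very large, and its construction relies on exact arithmetic. All our results assume equal channel coefficients. They show that strict decrease of the Lyapunov function used in [3, 4] is not sufficient for convergence. They do not decide whether (1) converges almost surely under the independent Rayleigh or Rician fading assumed in [4].

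## References

[1] B. M. Nejad, S. A. Attia, and J. Raisch, "Max-consensus in a max-plus algebraic setting: The case of fixed communication topologies," *XXII International Symposium on Information, Communication and Automation Technologies*, 2009.

[2] F. Iutzeler, P. Ciblat, and J. Jakubowicz, "Analysis of max-consensus algorithms in wireless channels," *IEEE Transactions on Signal Processing*, vol. 60, 2012.

[3] F. Molinari, S. Stańczak, and J. Raisch, "Exploiting the superposition property of wireless communication for max-consensus problems in multi-agent systems," arXiv:1805.06724, 2018.

[4] F. Molinari, N. Agrawal, S. Stańczak, and J. Raisch, "Max-consensus over fading wireless channels," *IEEE Transactions on Control of Network Systems*, 2021; arXiv:2005.05629.

[5] B. Chazelle, "The dynamics of influence systems," *FOCS*, 2012; arXiv:1204.3946.

[6] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoretical Computer Science*, vol. 132, 1994.

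[7] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, 1995.

[8] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *Journal of Computer and System Sciences*, vol. 62, 2001.

[9] J. Aranda, J. F. Díaz, D. Gaona, and F. Valencia, "The sound of silence in social networks," arXiv:2410.19685, 2024.

[10] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[11] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[12] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," *ICALP*, 2019; arXiv:1807.04920.
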